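# Nine Generic Sensors Determine an Earthquake-Filled Region up to Isometry: In-situ Seismic Tomography with Unknown Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—Seismic tomography normally locates earthquakes and traces rays in a guessed velocity model before inverting for the velocity. We show that in a region filled by earthquakes no guess is needed, and a fixed number of sensors is enough. The medium may be any smooth Riemannian one in which first arrivals reach the sensor patch without grazing the surface. For almost every placement of nine sensors on the patch, the arrival times determine the region's metric and hypocenters up to isometry, and the origin times up to a common shift. Uniqueness holds among all such models whose arrival-time differences separate points. Nine is sharp: in one smooth isotropic medium, every placement of eight fails. For isotropic media with fifteen generic sensors and five located events in general position, we give a polynomial-time reconstruction with no starting model. Its error is $O(\delta^{1-\epsilon}+\eta^{1/\epsilon})$ for any fixed $\epsilon>0$, where $\delta$ is the picking error and $\eta$ is the event spacing. Each faulty sensor costs two more sensors.**

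***Keywords*—Seismic Tomography, Sensor Network, In-network Processing, Unknown Sources, Distance Difference Functions**

## I. Introduction

A sensor network on a volcano records when waves arrive, but not where or when the earthquakes occurred. Zhao, Song and Ye [1] describe the usual route from these records to an image: locate the events, trace the rays, and invert for the slowness. They take the first two steps as given and solve the third inside the network, as a consensus problem

$$\min_v\ \sum_{i=1}^m F_i(v), \tag{1}$$

where sensor $i$ holds $F_i$. However, the first two steps use the velocity that the third is meant to find. Even an exact solution of (1) depends on the starting model. The underlying question is whether a small network can recover the true structure from its arrival times alone.

The time picked at sensor $i$ for event $j$ is

$$t_{ij}=T(e_j,r_i)+\tau_j+o_i+\text{error}. \tag{2}$$

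Here $T$ is the first-arrival travel time, $e_j$ the hypocenter, $\tau_j$ the origin time, $r_i$ the sensor position, and $o_i$ its clock offset. We treat all of these as unknown. The number of sensors stays fixed while events accumulate and fill a region $\Omega$. The medium is smooth, and first arrivals are assumed not to graze the surface. Caustics, trapped rays and low-velocity zones are allowed.

Our contribution has three parts, stated here in three dimensions.

1. For almost every placement of **nine** sensors on any surface patch, exact data determine $\Omega$ and its travel-time metric up to isometry, among models whose arrival-time differences separate points (Theorem 1).
2. For isotropic media, $15+2f$ generic sensors and five located events in general position permit a polynomial-time reconstruction, even if $f$ sensors report arbitrary values. Its error is nearly linear in the picking error (Theorem 2).
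3. The first statement is false with **eight** sensors, even for isotropic media with known sensor positions and clocks (Theorem 3).

Only the seismically active region is imaged, and picks are assumed to be grouped by event. The constants depend on the medium and the placement.

Section II reviews earlier work. Section III presents the algorithms and proves the first two theorems. Section IV constructs the counterexample, and Section V concludes.

## II. Related Work

The coupling of hypocenters and velocity is a classical difficulty in local earthquake tomography [2]. Double-difference tomography [3] compares the picks of nearby events, as we do, but linearizes about a current model. With known boundary sources, Stefanov, Uhlmann and Vasy [4] prove local uniqueness and stability from a continuum of source–receiver pairs.

The closest theorems concern interior sources. Travel times to the whole boundary determine a Riemannian manifold [5]. Pavlechko and Saksala [6] need only an open part of a strictly convex boundary, with known origin times. Unknown origin times are treated by Lassas and Saksala [7] and Ivanov [8] with receivers filling an open set, and by de Hoop and Saksala [9] with receivers on the whole boundary. De Hoop, Ilmavirta, Lassas and Saksala [10] stably reconstruct simple manifolds from discrete unknown sources observed on the whole boundary. They also separate the arrivals of different events, which we do not attempt. All these results use infinitely many receivers. We know of no earlier exact determination of a general smooth medium from unknown sources and a fixed finite array.

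Several ingredients are borrowed. Reading the metric from differentials of travel times is the method of [5], [6]. Fitting an ellipsoid to arrival differences appears in far-field microphone calibration at constant wave speed [11], [12], where it already leads to the number nine. System (8) below is the conformal tractor connection [13]. Our counterexample adapts the lens of Luneburg [14]. Dimension counting by Sard's theorem, min–max removal of outliers, and low-rank completion from pivot blocks are standard devices.

## III. Algorithm Design

**Notation.** We work in dimension $d\ge3$ and put $q=d(d+3)/2$, so $q=9$ when $d=3$. A *model* consists of:

- a compact connected smooth Riemannian $d$-manifold $(M,g)$ with boundary;
- a region $\Omega\subset M$, the closure of a connected Lipschitz domain;
- a nonempty open patch $\Gamma\subset\partial M$, sensors $r_1,\dots,r_m\in\Gamma$, and offsets $o_i\in\mathbb R$.

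It is *isotropic* if $M\subset\mathbb R^d$ and $g=s^2|dx|^2$, with slowness $s>0$. We extend $g$, or $s$, smoothly to an open manifold $\widehat M\supset M$. A *ray* is a geodesic, $T(x,r)$ is the length of a quickest path in $M$, and $T_i=T(\cdot,r_i)$. Every model is assumed to satisfy the following condition.

**(V)** For distinct $x\in\Omega$ and $r\in\Gamma$, each quickest path from $x$ to $r$ meets $\partial M$ only at its endpoints, and is transversal to $\partial M$ at $r$.

Such paths are rays. If $\partial M$ is strictly convex for $g$, then (V) holds for all $\Omega$ and $\Gamma$, including $\Omega=M$.

Since origin times are unknown, an event at $x$ reveals
$$D(x)=(T_i(x)+o_i)_{i\le m}\in\mathbb R^m/\mathbb R\mathbf 1 .$$
Exact picks from a dense set of events therefore determine the compact set $D(\Omega)$.

If the endpoints of a nonconstant ray are not conjugate along it, its length extends to a smooth function of both endpoints, called a *branch*. Countably many branches account for all such rays. A pair $(x,r)\in\Omega\times\Gamma$ is *regular* if $x\ne r$, the quickest path is unique, and its endpoints are not conjugate. Otherwise it is *singular*. We also say that the sensor $r$ is regular or singular at $x$.

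Limits of quickest paths are quickest. Hence regular pairs form a relatively open set, and near each of them $T$ equals one branch. We use this branch to extend $T_i$ locally across $\partial\Omega$. It satisfies the eikonal equation

$$|dT_i|_g=1. \tag{3}$$

### A. Proposed Algorithms and Interpretation

Fix a reference sensor $i_0$. The functions $u_i=T_i-T_{i_0}$ are observed at every event, up to additive constants. Use $d$ of them as local coordinates $z$. The others then become known functions of $z$, although no event has been located.

In these coordinates let $p_i=du_i$ and $\xi=dT_{i_0}$. Subtracting two eikonal equations gives

$$p_i^Tg^{-1}p_i+2(g^{-1}\xi)^Tp_i=0. \tag{4}$$

This is linear in $(g^{-1},g^{-1}\xi)$. At each point we therefore solve an instance of (1), over symmetric matrices $G$ and vectors $b$:

$$\min_{\operatorname{tr}G=1}\ \sum_{i\in S}F_i(G,b),\qquad F_i(G,b)=(p_i^TGp_i+2b^Tp_i)^2, \tag{5}$$

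where $S$ is the set of sensors in use. The pair $(g^{-1},g^{-1}\xi)/\operatorname{tr}g^{-1}$ has value zero. When it is the only minimizer, $|\xi|_g=1$ gives

$$g=(b^TG^{-1}b)\,G^{-1},\qquad \xi=G^{-1}b. \tag{6}$$

In an isotropic model we return to physical coordinates through the function

$$K(x,y)=s(x)s(y)|x-y|^2=X(x)JX(y)^T, \tag{7}$$

where
$$X(x)=s(x)\,(1,x^T,|x|^2),\qquad J=\begin{pmatrix}0&0&1\\0&-2I&0\\1&0&0\end{pmatrix}.$$

This function can be computed from $g$ in any coordinates. Let $\nabla$ be the Levi-Civita connection and $\mathsf P=\frac1{d-2}\big(\mathrm{Ric}-\frac{\mathrm{Scal}}{2(d-1)}g\big)$ the Schouten tensor. Lemma 3 shows that $\sigma=K(e,\cdot)$ is the first component of the solution of the linear system

$$d\sigma=\mu,\quad \nabla\mu=\nu g-\sigma\mathsf P,\quad d\nu=-\mathsf P(\mu^\sharp,\cdot),\qquad (\sigma,\mu,\nu)(e)=(0,0,2). \tag{8}$$

Suppose at most $f$ sensors are faulty. We recognize nearby events by

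$$\Delta_{jl}=\min_{|E|\le f}\ \operatorname*{osc}_{i\notin E}\,(t_{il}-t_{ij}), \tag{9}$$

where osc means maximum minus minimum. A *uniform fit* is a polynomial of degree less than $N$ that minimizes the largest residual. Finding it is a linear program.

---

**Algorithm 1** Local inversion at event $j$, with sensor set $S$ and scale $\rho$

1. Put $\mathcal N=\{l:\Delta_{jl}\le\rho\}$, $i_0=\min S$, and $u_{il}=(t_{il}-t_{ij})-(t_{i_0l}-t_{i_0j})$.
2. Choose $i_1,\dots,i_d\in S$ and $l_1,\dots,l_d\in\mathcal N$ to maximize $|\det(u_{i_al_b})|$. Put $z_l=(u_{i_1l},\dots,u_{i_dl})$.
3. For each $i\in S$, compute a uniform fit $\hat u_i$ to $(z_l,u_{il})_{l\in\mathcal N}$.
4. Define $\hat g(z)$ and $\hat\xi(z)$ by (5) and (6), with $p_i=d\hat u_i(z)$.
5. For each $l\in\mathcal N$, integrate (8) for $\hat g$ along the segment $[0,z_l]$. Output the final value of $\sigma$ as $K^S_{jl}$. Also output $\tau^S_{jl}=t_{i_0l}-t_{i_0j}-\int_{[0,z_l]}\hat\xi$.

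Integrations use $\lceil\rho^{-N}\rceil$ Euler steps. If an operation is undefined, output zeros.

---

Algorithm 1 can fail if $S$ contains a faulty sensor, or one whose travel time has a kink nearby. Algorithm 2 removes these failures without identifying their cause. It uses $d+2$ *anchors*: events with known hypocenters that lie on no common sphere or hyperplane.

---

**Algorithm 2** Global reconstruction, with order $L\ge2$, error bound $\delta$ and event spacing $\eta$

1. Put $N=L+4d+13$ and $\rho=\max\{\delta^{1/N},\eta^{1/3}\}$.
2. Whenever $\Delta_{jl}\le\rho$, put
$$\hat K_{jl}=\min_{|E|\le d+f}\ \max_{|E'|\le d+f}K_{jl}^{(E\cup E')^c}. \tag{10}$$
Define $\hat\tau_{jl}$ from the numbers $\tau^S_{jl}$ in the same way.
3. Call $j,l$ adjacent if $\Delta_{jl}\le\rho^2$. For each $j$, choose a tuple $B_j$ of $d+2$ events adjacent to $j$ that maximizes $|\det\hat K[B_j,B_j]|$.
4. For any events $j,l$, take a shortest path $j=j_0,\dots,j_k=l$ in this graph. Write $C_a=B_{j_a}$ and put
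$$\bar K_{jl}=\hat K[j,C_0]\,\hat K[C_0,C_0]^{-1}\hat K[C_0,C_1]\cdots\hat K[C_k,C_k]^{-1}\hat K[C_k,l]. \tag{11}$$
Let $\bar\tau_{jl}$ be the sum of $\hat\tau$ along the path.
5. For each anchor $a$, choose two other anchors $a',a''$ and estimate $s(e_a)^2$ by
$$\frac{\bar K_{aa'}\bar K_{aa''}}{\bar K_{a'a''}}\cdot\frac{|e_{a'}-e_{a''}|^2}{|e_a-e_{a'}|^2\,|e_a-e_{a''}|^2}. \tag{12}$$
This gives an estimate $\bar X_a$ of $X(e_a)$. For each event $j$, solve the $d+2$ equations $\bar X_aJ\hat X_j^T=\bar K_{aj}$. Write the first $d+1$ entries of $\hat X_j$ as $\hat s_j(1,\hat e_j^T)$.
6. Let $\hat s(x)$ be the value at $x$ of a uniform fit to those $(\hat e_j,\hat s_j)$ with $|\hat e_j-x|\le\rho$.

---

*Remark:* The algorithms trace no rays and use no sensor positions. Forwarding the picks along a spanning tree lets every node run them, at a cost of $m$ picks per tree link per event. This cost does not depend on the image resolution.

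### B. Identifiability Analysis

We must control all points of $\Omega$ at once, without assuming anything about the caustics of $g$. Two lemmas prepare for Theorem 1.

Let $Z$ be a smooth manifold. Call a relation $\mathcal R\subset Z\times\Gamma$ *thin* if it is covered by countably many sets
$$\{(\zeta,\phi(\zeta,u)):\operatorname{rank}\partial_u\phi(\zeta,u)\le d-2\},$$
where $\phi$ is a smooth map from an open subset of $Z\times\mathbb R^k$ to $\Gamma$, with $k\ge0$. Thinness is preserved by countable unions and by smooth substitution in $\zeta$.

If $H(\zeta,r)$ is smooth, then $\{H=0,\ d_rH\ne0\}$ is thin by the implicit function theorem. Applying this to the derivatives of $H$ shows that its zeros of finite order in $r$ also form a thin relation.

**Lemma 1.** *If $\mathcal R$ is thin, then for almost every $(r_1,\dots,r_m)\in\Gamma^m$, each $\zeta\in Z$ is related to at most $\dim Z$ of the sensors.*

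*Proof.* Put $k=\dim Z+1$ and choose covering maps $\phi_1,\dots,\phi_k$. Consider
$$(\zeta,u_1,\dots,u_k)\longmapsto(\phi_1(\zeta,u_1),\dots,\phi_k(\zeta,u_k))\in\Gamma^k.$$
Where all $k$ rank conditions hold, this map has rank at most $\dim Z+k(d-2)<k(d-1)$. By Sard's theorem those points have a null image. Take the union over the countably many choices of maps and the finitely many choices of $k$ sensors. □

A *quadric at $x$* is a nonzero function on the unit sphere of $T_x^*\widehat M$, taken up to a scalar, that is the restriction of a polynomial of degree at most two. Only multiples of $|\xi|^2-1$ restrict to zero. Thus the quadrics at $x$ form a projective space of dimension $q-1$, and the affine ones form a projective space of dimension $d$.

A set $S$ of sensors is *determining at $x$* if all its members are regular at $x$ and no quadric vanishes at every $dT_i(x)$, $i\in S$. This is an open condition in $x$.

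**Lemma 2.** *Fix $(M,g)$, $\Omega$ and $\Gamma$ satisfying (V). Almost every placement has the following properties.*

*(a) At each $x\in\Omega$, at most $d$ sensors are singular.*

*(b) For each $x\in\Omega$ and each quadric $Q$ at $x$, at most $q+d-1$ sensors are singular or satisfy $Q(dT_i(x))=0$. If $Q$ is affine, the bound is $2d$.*

*(c) For distinct $x,y\in\Omega$ and any $c\in\mathbb R$, at most $2d+1$ sensors satisfy $T_i(x)-T_i(y)=c$.*

*(d) If $m\ge q$, the full sensor set is determining on a dense open subset of $\Omega$.*

*Proof.* Take a quickest ray $\gamma$ from $x$ to $r$, of length $\ell$. By (V), a ray with nearby initial point $x'$ and unit direction $\theta$ hits $\Gamma$ at a point $\phi(x',\theta)$ that depends smoothly on $(x',\theta)$.

Varying $\theta$ produces a normal Jacobi field $Y$ with $Y(0)=0$. The variation of $\phi$ is the projection of $Y(\ell)$ onto $T_r\Gamma$ along $\dot\gamma(\ell)$. Hence $\partial_\theta\phi$ is singular exactly when the endpoints are conjugate.

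(a) We show that singular pairs form a thin relation over $Z=\widehat M$. Pairs with a conjugate quickest ray are covered by the maps $\phi$. Pairs with $x=r$ are covered by a smooth retraction onto $\Gamma$, with no variable $u$.

In the remaining case there are two nonconjugate quickest rays, with branches $T',T''$. Their arrival directions differ and both point outward. An outward unit vector is determined by its tangential part. Therefore $T'-T''=0$ and $d_r(T'-T'')\neq0$ on $\Gamma$, which is a thin condition. Apply Lemma 1.

(b) Let $Z$ be the bundle of quadrics, of dimension $d+q-1$. At a regular pair, $r\mapsto d_xT(x,r)$ is a local diffeomorphism onto the unit sphere, since up to sign and duality it inverts $\phi(x,\cdot)$. A quadric is analytic and nonzero, so its zeros have finite order. The relation $Q(d_xT(x,r))=0$ is therefore thin on regular pairs.

Add the singular pairs and apply Lemma 1. For affine quadrics, use their bundle, of dimension $2d$.

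(c) Let $Z=\{(x,y,c):x\ne y\}$, of dimension $2d+1$, and put $H=T(x,r)-T(y,r)-c$. The cases where either pair is singular are thin. So is the case $H=0$, $d_rH\neq0$.

If both pairs are regular and $d_rH=0$, the two rays arrive in the same direction. One point, say $y$, then lies strictly between $x$ and $r$ on a quickest ray. It is not conjugate to $x$ along this ray. Thus the initial direction, and with it $r$, is given by one of countably many smooth functions of $(x,y)$. This case is also thin, and Lemma 1 applies.

(d) Fix $x$. Lemma 1 with $Z$ a point shows that almost surely every sensor is regular at $x$. With $Z$ the quadrics at $x$, it shows that almost surely no quadric vanishes at $q$ of the covectors. Apply this to a countable dense set of points and use openness. □

Call a placement *generic* if it satisfies (a)–(d). For a generic placement and any set $S$ of at least $2d+2$ sensors, there are $c,C>0$ with

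$$c\operatorname{dist}(x,y)\le\operatorname*{osc}_{i\in S}\big(T_i(x)-T_i(y)\big)\le C\operatorname{dist}(x,y)\qquad(x,y\in\Omega). \tag{13}$$

The upper bound is the triangle inequality. By (b), the covectors of the sensors in $S$ that are regular at $x$ lie in no affine hyperplane. So $d+1$ of these sensors have travel-time differences that form a smooth chart near $x$. This gives the lower bound for nearby points. Property (c) and compactness give it for the rest.

**Theorem 1.** *Consider a model satisfying (V), with a generic placement of $m\ge q$ sensors. Then $D$ is injective. Let a second $d$-dimensional model satisfy (V), and suppose that $\tilde D$ is injective and $\tilde D(\tilde\Omega)=D(\Omega)$. Then
$$\Phi=D^{-1}\circ\tilde D:\tilde\Omega\to\Omega$$
is a homeomorphism, and a smooth Riemannian isometry between the interiors. The origin times that the two models assign to the same picks differ by one constant.*

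*If both models are isotropic, $\Phi$ is a Möbius map. If they also agree on the hypocenters of $d+2$ anchors, then $\tilde\Omega=\Omega$, $\Phi$ is the identity, and $\tilde s=s$ on $\Omega$.*

*Proof.* Since $q\ge2d+2$, estimate (13) shows that $D$ is injective with Lipschitz inverse. Thus $\Phi$ is a Lipschitz homeomorphism. It preserves interiors by invariance of domain. There is a Lipschitz function $h$ such that

$$\tilde T_i+\tilde o_i=T_i\circ\Phi+o_i+h\qquad(1\le i\le m). \tag{14}$$

Let $O$ be the open set of interior points of $\tilde\Omega$ at which all sensors of the second model are regular. It has full measure. Indeed, points conjugate to a sensor form a null set by Sard's theorem, and the Lipschitz function $\tilde T_i$ is not differentiable at a point with two quickest paths.

Near each point of $\Omega$, some differences of regular travel times form a chart. By (14), this chart composed with $\Phi$ is smooth on $O$. Hence $\Phi$ and $h$ are smooth on $O$.

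Let $O'\subset O$ consist of the points at whose image the full sensor set is determining. It is open and dense in $O$, by Lemma 2(d). At a point of $O'$, write $A=(d\Phi)^T$ and $b=dh$ in orthonormal frames. Equations (3) and (14) give $|A\,dT_i+b|^2=1$ for all $i$. Since the sensors are determining,
$$|A\xi+b|^2=1\qquad\text{for every unit }\xi.$$
The odd and even parts of this identity are
$$A^Tb=0,\qquad A^TA=(1-|b|^2)I.$$

If $b\ne0$, the first equation makes $A$ singular, and the second then gives $A=0$. By continuity of $b$ this would hold on an open set, contradicting the injectivity of $\Phi$. So $b=0$ and $A$ is orthogonal on $O'$, and by continuity on $O$. In particular $h$ is constant, which proves the claim about origin times.

The Lipschitz homeomorphism $\Phi$ has isometric differential almost everywhere, so it is quasiconformal in local charts. The inverse of a quasiconformal map is quasiconformal, and hence belongs to $W^{1,d}_{\rm loc}$ [15]. The differential of $\Phi^{-1}$ is isometric on $\Phi(O)$, which has full measure because $\Phi$ is Lipschitz. Both maps are therefore locally 1-Lipschitz. By the Myers–Steenrod theorem, $\Phi$ is a smooth isometry of the interiors.

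For isotropic models, $\Phi$ is conformal between Euclidean domains. Since $d\ge3$, Liouville's theorem makes it a Möbius map. A Möbius map fixing $d+2$ points on no common sphere or hyperplane is the identity. □

The two manifolds were not assumed to be diffeomorphic. When events fill a body with strictly convex boundary, the theorem recovers its topology as well.

### C. Convergence Analysis

In this subsection the model is isotropic, the placement is generic, and $m\ge q+2d+2f$. Events lie in $\Omega$, and every point of $\Omega$ is within distance $\eta$ of one. All but at most $f$ sensors are *healthy*, meaning that their errors in (2) are at most $\delta$ in absolute value. The parameters are those of Algorithm 2, so $\delta\le\rho^N$ and $\eta\le\rho^3$. Constants do not depend on $\rho$, the errors, or the events other than the anchors.

**Lemma 3.** *The function $\sigma=K(e,\cdot)$ is the first component of a solution of (8).*

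*Proof.* Put $k(x)=|x-e|^2$ and $\Upsilon=d\log s$. With Euclidean derivatives and inner products, the conformal change formulas are
$$\mathsf P=-\partial\Upsilon+\Upsilon\otimes\Upsilon-\tfrac12|\Upsilon|^2I,\qquad \nabla\mu=\partial\mu-\Upsilon\otimes\mu-\mu\otimes\Upsilon+(\Upsilon\cdot\mu)I.$$
Take
$$\sigma=sk,\qquad \mu=s(dk+k\Upsilon),\qquad \nu=s^{-1}\big(2+\Upsilon\cdot dk+\tfrac12k|\Upsilon|^2\big).$$
Using $\partial^2k=2I$, substitution gives
$$d\sigma=\mu,\qquad \nabla\mu=s^2\nu I-sk\,\mathsf P,\qquad d\nu=-s^{-1}\mathsf P(dk+k\Upsilon).$$
These are the equations in (8). The value at $e$ is $(0,0,2/s(e))$, so multiplying by $s(e)$ finishes the proof. □

We record two more facts. First,

$$c|e_j-e_l|-4\delta\le\Delta_{jl}\le C|e_j-e_l|+4\delta. \tag{15}$$

For the upper bound, take $E$ in (9) to be the faulty set. For the lower bound, any $E$ leaves at least $m-2f\ge2d+2$ healthy sensors, and (13) applies.

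Second, let a set of points in $\{|z|\le C\rho\}$ be $o(\rho)$-dense in some ball of radius $c\rho$. If a polynomial $P$ of degree less than $N$ satisfies $|P|\le\varepsilon$ on this set, then for small $\rho$

$$|\partial^\alpha P(z)|\le C'\varepsilon\rho^{-|\alpha|}\qquad(|z|\le C\rho). \tag{16}$$

To see this, rescale by $\rho$. All norms on these polynomials are equivalent, so the supremum on the small ball satisfies $\|P\|\le\varepsilon+o(1)\|P\|$. This bounds every derivative.

Since $\Omega$ is Lipschitz, for each $x\in\Omega$ and small $t$ the set $\Omega\cap B(x,t)$ contains a ball of radius $ct$. This supplies the balls needed below.

**Lemma 4.** *Let $S$ consist of healthy sensors and be determining at $x\in\Omega$. There is a neighborhood $U$ of $x$ such that, for small $\rho$, all $e_j\in U$, and all $l$ with $\Delta_{jl}\le\rho$,*
$$|K^S_{jl}-K(e_j,e_l)|+|\tau^S_{jl}-(\tau_l-\tau_j)|\le C\rho^{N-3}.$$

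*Proof.* Choose a closed ball about $x$ on which the branches $T_i$, $i\in S$, are smooth and no quadric vanishes at all their differentials. Let $U$ be the concentric open ball of half the radius. Normalize $u_i=T_i-T_{i_0}+\text{const}$ to vanish at $e_j$.

By (15), the events of $\mathcal N$ lie within $C\rho$ of $e_j$ and are $o(\rho)$-dense in a ball of radius $c\rho$. Since $u_{il}=u_i(e_l)+O(\delta)$,
$$\det(u_{i_al_b})=\det\big(du_{i_a}(e_j)\big)\,\det(e_{l_b}-e_j)+O(\rho^{d+1}).$$

A determining set of covectors lies in no affine hyperplane. So some choice of sensors makes the first factor at least $c$ in absolute value. The second factor is always $O(\rho^d)$, and is at least $c\rho^d$ in absolute value for some choice of events. The maximizing choice in step 2 thus has $|\det(du_{i_a}(e_j))|\ge c'$.

It follows that $z=(u_{i_1},\dots,u_{i_d})$ is a chart on a ball of fixed size about $e_j$, with uniform bounds on its derivatives and those of its inverse. Also $z_l=z(e_l)+O(\delta)$.

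In this chart, the Taylor polynomial of $u_i$ fits the data with residual $O(\rho^N)$. The uniform fit does at least as well. Applying (16) to their difference gives
$$\|\hat u_i-u_i\|_{C^3(\{|z|\le C\rho\})}\le C\rho^{N-3}.$$

At the true covectors $p_i$, problem (5) has a positive definite Hessian on $\{\operatorname{tr}G=0\}$. Indeed, a null direction gives a polynomial $p^TGp+2b^Tp$ vanishing at every $p_i$. Since $S$ is determining, it is a multiple of $|p+\xi|_g^2-1$. The trace condition forces that multiple to be zero.

The true tuples $(p_i)$ lie in a compact set on which this holds. On a neighborhood of that set, (5) and (6) define a smooth rational function of $(p_i)$. Consequently
$$\|\hat g-g\|_{C^2}+\|\hat\xi-\xi\|_{C^0}\le C\rho^{N-3}.$$

Along a segment, (8) is a linear differential equation whose coefficients depend smoothly on the metric and its first two derivatives. Lemma 3 and the discrete Grönwall inequality give the bound for $K^S_{jl}$. The Euler error and the displacement of the endpoint are both $O(\rho^N)$. The bound for $\tau^S_{jl}$ follows from (2) and $\xi=dT_{i_0}$. □

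**Theorem 2.** *Fix an isotropic model satisfying (V), a generic placement of $m\ge q+2d+2f$ sensors, $d+2$ anchors, and an integer $L\ge2$. There are $C,\epsilon_0>0$ with the following property. Let $0\le\delta\le\epsilon_0$ and $0<\eta\le\epsilon_0$. Suppose the events include the anchors and form an $\eta$-dense subset of $\Omega$, and all but $f$ sensors have picking errors at most $\delta$. Then Algorithm 2 satisfies*

$$\sup_\Omega|\hat s-s|+\max_j|\hat e_j-e_j|+\max_{j,l}|\bar\tau_{jl}-(\tau_l-\tau_j)|\le C\Big(\delta^{\frac{L}{L+4d+13}}+\eta^{L/3}\Big). \tag{17}$$

*For fixed $d,m,L$, steps 1–5 and each evaluation of $\hat s$ take a number of arithmetic operations polynomial in the number of events.*

*Proof.* We show that every error is $O(\rho^L)$.

*Removing singular and faulty sensors.* Fix $x\in\Omega$, and let $k\le d$ be the number of sensors singular at $x$. Let $E_0$ consist of these and the faulty sensors, so $|E_0|\le k+f$.

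For any $E$ with $|E|\le d+f$, the set $S=(E\cup E_0)^c$ has at least $q+d-k$ members, all healthy and regular at $x$. It is determining. Otherwise a quadric vanishing on $S$, together with the $k$ singular sensors, would contradict Lemma 2(b).

Lemma 4 therefore applies to all these sets on one neighborhood of $x$. In (10), the choice $E=E_0$ bounds the minimum from above. For every $E$, the choice $E'=E_0$ bounds the maximum from below. Hence

$$|\hat K_{jl}-K(e_j,e_l)|+|\hat\tau_{jl}-(\tau_l-\tau_j)|\le C\rho^{N-3}\qquad(\Delta_{jl}\le\rho). \tag{18}$$

Finitely many such neighborhoods cover $\Omega$, and there are finitely many possible faulty sets. So the constant is uniform.

*Conditioning of the blocks.* For a tuple $B$ of $d+2$ events, let $X_B$ be the matrix with rows $X(e_l)$, $l\in B$. The determinant with rows $(1,e_l^T,|e_l|^2)$ is translation invariant and homogeneous of degree $d+2$.

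The events adjacent to $j$ are $o(\rho^2)$-dense in a ball of radius $c\rho^2$. Approximating a scaled copy of a fixed configuration with nonzero determinant gives a tuple with $|\det X_B|\ge c\rho^{2d+4}$.

Now $\det K[B,B]=\det J\,(\det X_B)^2$ and $N-3>4d+8$. By (18), the maximizing tuple satisfies the same lower bound with a smaller constant. Thus
$$\|X_{B_j}^{-1}\|\le C\rho^{-2d-4}.$$

*Propagation.* Any two points of $\Omega$ are joined in $\Omega$ by a path of bounded length. By (15), the adjacency graph is connected and has diameter $O(\rho^{-2})$. Every entry used in steps 3 and 4 concerns two events at distance $O(\rho^2)$, so it is defined and obeys (18).

Put $\varepsilon=\rho^{N-4d-11}$. For equal or consecutive tuples $B,B'$ in (11),
$$\hat K[B,B']=X_B\big(J+O(\varepsilon)\big)X_{B'}^T .$$
The two end factors are $(X(e_j)J+O(\varepsilon))X_{C_0}^T$ and $X_{C_k}(JX(e_l)^T+O(\varepsilon))$.

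All the matrices $X_{C_a}$ cancel in the product, leaving
$$\bar K_{jl}=\big(X(e_j)J+O(\varepsilon)\big)\Big[\prod_{a=1}^k\big(I+O(\varepsilon)\big)\Big]\big(J+O(\varepsilon)\big)^{-1}\big(JX(e_l)^T+O(\varepsilon)\big).$$
Since $(k+1)\varepsilon=O(\rho^L)$, we get $\bar K_{jl}=K(e_j,e_l)+O(\rho^L)$ for all pairs. Summing (18) along the path gives an error $O(\rho^{N-5})$ for $\bar\tau_{jl}$.

*Hypocenters and slowness.* With exact values of $K$, formula (12) equals $s(e_a)^2$. The anchor vectors $X(e_a)$ are linearly independent, because the anchors lie on no sphere or hyperplane. Step 5 is therefore a perturbation of a fixed invertible system, and $\hat e_j$ and $\hat s_j$ have errors $O(\rho^L)$.

In step 6, the Taylor polynomial of $s$ at $x$ has residual $O(\rho^L)$. Since $L\ge2$, the points $\hat e_j$ still have the density required in (16). That estimate gives $|\hat s(x)-s(x)|\le C\rho^L$ and proves (17).

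*Cost.* Let $n$ be the number of events. All searches run over tuples of fixed size, and the linear programs have fixed dimension. Density forces $\eta\ge cn^{-1/d}$, so the number of Euler steps is also polynomial in $n$. □

The exponent of $\delta$ in (17) tends to one as $L$ grows. No method can have an exponent above one, since replacing $s$ by $(1+c\delta)s$, with $c$ small, changes every pick by at most $\delta$.

## IV. A Synthetic Model on Which Eight Sensors Fail

The count $q$ is needed to solve (5) at a single point. One might hope that relations between neighboring points, or isotropy, would always lower it. They do not.

**Theorem 3.** *There is a smooth isotropic medium in a ball with strictly convex boundary, with a region $\Omega$ and a patch $\Gamma$, such that every placement of $m<q$ distinct sensors in $\Gamma$ fails in one of two ways.*

*(i) If the sensors lie in a hyperplane, $D$ is not injective.*

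*(ii) Otherwise there is a second smooth isotropic model in the same ball, with strictly convex boundary and the same sensors and offsets, such that $D$ and $\tilde D$ are injective with the same image, but $D^{-1}\circ\tilde D$ is not conformal.*

*Proof.* We first build a lens that makes every travel time affine on $\Omega$.

Let $M=\{|x|\le R\}$ with $R$ large. Take an even smooth cutoff $\chi$, supported in $(-1,1)$ and equal to one on $[-\frac12,\frac12]$. Put
$$k(p)=\chi(p)\frac{\arcsin(p/R)}{p},\qquad \omega(v)=\frac1\pi\int_0^\infty k\big(\sqrt{v^2+u^2}\big)\,du.$$
The function $\omega$ is smooth and even, vanishes for $|v|\ge1$, and is $O(1/R)$ with each of its derivatives. For large $R$, the relations
$$|x|=ve^{-\omega(v)},\qquad s(x)=e^{\omega(v)}$$
define a smooth radial slowness, equal to one outside the unit ball. In particular $\partial M$ is strictly convex.

Here $v=|x|s(x)$. By conservation of angular momentum, a complete ray with impact parameter $p>0$ sweeps the polar angle
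$$2\int_p^\infty\frac{p}{\sqrt{v^2-p^2}}\Big(\frac1v-\omega'(v)\Big)dv=\pi+p\,k(p).$$
The equality is Abel's inversion formula. For $p<\frac12$, the ray is thus bent toward the center by $\arcsin(p/R)$. If its incoming direction is $\theta$, its outgoing line passes through $R\theta$. This also holds for $p=0$.

Fix a unit vector $\mathbf n$. Let $\Omega$ and $\Omega'$ be the closed balls about $-2\mathbf n$ of radii $\frac1{10}$ and $\frac15$, and let
$$\Gamma=\{R\theta:|\theta|=1,\ |\theta-\mathbf n|<\tfrac1{10}\}.$$
For $x\in\Omega'$ and $R\theta\in\Gamma$, the ray from $x$ in direction $\theta$ has $p\le|x+2\theta|<\frac12$. It therefore ends at $R\theta$.

It is the only ray from $x$ to that point. Indeed, on $\{|x|\le3\}$ all rays from $\Omega'$ differ from straight lines by $O(1/R)$, together with their derivatives in the initial direction, and afterwards they are straight. The map from the initial direction to the exit point divided by $R$ is thus $C^1$-close to the identity of the sphere. For large $R$ it is a diffeomorphism.

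Hence these rays are the quickest paths, and $\nabla_xT(x,R\theta)=-\theta$. By rotational symmetry $T(-2\theta,R\theta)$ does not depend on $\theta$, so there is one constant $c_0$ with

$$T(x,R\theta)=c_0-\theta\cdot x\qquad(x\in\Omega',\ R\theta\in\Gamma). \tag{19}$$

Write $r_i=R\theta_i$. By (19), $D$ is injective exactly when the $\theta_i$ lie in no hyperplane. This proves (i).

For (ii), note that polynomials of degree at most two form a space of dimension $q+1$. Since $m\le q-1$, some such polynomial $Q$ vanishes at every $\theta_i$ and is not a multiple of $|\theta|^2-1$. For small $\varepsilon\ne0$, the equation $|\theta|^2-1+\varepsilon Q(\theta)=0$ defines an ellipsoid other than the unit sphere. Write it as
$$|A(\theta-b)|=1,$$
with $A$ symmetric and $(A,b)\to(I,0)$ as $\varepsilon\to0$. The matrix $A$ is not scalar, since two distinct spheres intersect within a hyperplane.

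Put $\tilde\theta_i=A(\theta_i-b)$ and $\tilde\Omega=A^{-1}\Omega$. For small $\varepsilon$ we have $R\tilde\theta_i\in\Gamma$ and $\tilde\Omega\subset\Omega'$. Equation (19) gives

$$T(y,R\tilde\theta_i)=T(Ay,r_i)+b\cdot Ay\qquad(y\in\tilde\Omega). \tag{20}$$

It remains to redirect the waves from $R\tilde\theta_i$ to the original sensors. Choose small disjoint balls $U_i$ about the $r_i$, independent of $\varepsilon$. Their closures should miss the lens, $\Omega'$, and the rays from $\Omega'$ to the other sensors. Take cutoffs $\psi_i$ supported in $U_i$ and equal to one near $r_i$, and put
$$w_i(x)=\psi_i(x)|x-r_i|+(1-\psi_i(x))|x-R\tilde\theta_i|.$$
Define $\tilde s=|\nabla w_i|$ in $U_i$, with value one at $r_i$, and $\tilde s=s$ elsewhere.

For small $\varepsilon$ this slowness is smooth, and it tends to $s$ in $C^\infty$ as $\varepsilon\to0$. So the boundary stays strictly convex and the exit maps from $\Omega'$ stay diffeomorphisms.

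The gradient lines of $w_i$ are rays of $\tilde s$, and travel time along them equals the change in $w_i$. The ray leaving $y\in\tilde\Omega$ in direction $\tilde\theta_i$ enters $U_i$ along such a line and follows it to $r_i$. It is the unique ray to $r_i$, so $\tilde T_i(y)=T(y,R\tilde\theta_i)$.

The last term of (20) does not depend on $i$. Therefore $\tilde D(y)=D(Ay)$. Both maps are injective with the same image, and $D^{-1}\circ\tilde D=A$. This matrix is positive definite and not scalar, so it is not conformal. □

## V. Conclusion

In a region filled by earthquakes, and under the non-grazing condition (V), event location and velocity inversion can be carried out together without a starting model. In coordinates formed from the arrival times, the metric solves a linear least-squares problem with one term per sensor.

In three dimensions, nine is the least number of generically placed sensors that gives the uniqueness of Theorem 1 for every smooth medium. For isotropic media with five anchors, fifteen generic sensors give a polynomial-time reconstruction through caustics, with nearly optimal dependence on bounded picking errors. We have not shown that fifteen is necessary for this, and we have not tested the algorithms numerically.

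## References

[1] L. Zhao, W.-Z. Song, and X. Ye, "Fast decentralized gradient descent method and applications to in-situ seismic tomography," in *Proc. IEEE Int. Conf. Big Data*, 2015.

[2] C. H. Thurber, "Hypocenter-velocity structure coupling in local earthquake tomography," *Phys. Earth Planet. Inter.*, vol. 75, 1992.

[3] H. Zhang and C. H. Thurber, "Double-difference tomography: The method and its application to the Hayward fault, California," *Bull. Seismol. Soc. Am.*, vol. 93, 2003.

[4] P. Stefanov, G. Uhlmann, and A. Vasy, "Boundary rigidity with partial data," *J. Amer. Math. Soc.*, vol. 29, 2016.

[5] A. Katchalov, Y. Kurylev, and M. Lassas, *Inverse Boundary Spectral Problems*. Chapman & Hall/CRC, 2001.

[6] E. Pavlechko and T. Saksala, "Uniqueness of the partial travel time representation of a compact Riemannian manifold with strictly convex boundary," *arXiv:2201.01887*, 2022.

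[7] M. Lassas and T. Saksala, "Determination of a Riemannian manifold from the distance difference functions," *Asian J. Math.*, vol. 23, 2019.

[8] S. Ivanov, "Distance difference representations of Riemannian manifolds," *Geom. Dedicata*, vol. 207, 2020.

[9] M. V. de Hoop and T. Saksala, "Inverse problem of travel time difference functions on a compact Riemannian manifold with boundary," *J. Geom. Anal.*, vol. 29, 2019.

[10] M. V. de Hoop, J. Ilmavirta, M. Lassas, and T. Saksala, "Stable reconstruction of simple Riemannian manifolds from unknown interior sources," *arXiv:2102.11799*, 2021.

[11] S. Thrun, "Affine structure from sound," in *Advances in Neural Information Processing Systems*, 2005.

[12] Y. Kuang, E. Ask, S. Burgess, and K. Åström, "Understanding TOA and TDOA network calibration using far field approximation as initial estimate," in *Proc. ICPRAM*, 2012.

[13] T. N. Bailey, M. G. Eastwood, and A. R. Gover, "Thomas's structure bundle for conformal, projective and related structures," *Rocky Mountain J. Math.*, vol. 24, 1994.

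[14] R. K. Luneburg, *Mathematical Theory of Optics*. University of California Press, 1964.

[15] J. Väisälä, *Lectures on n-Dimensional Quasiconformal Mappings*, Lecture Notes in Mathematics, vol. 229. Springer, 1971.
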